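# On a Direct Proof of the Kanaya–Nakagawa Decisionmaking Theorem and Its Converse

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Short proofs are given of the two main theorems of Kanaya and Nakagawa on independent repetitions of a finite Bayesian decision problem. The converse is proved without rate-distortion theory or any information inequality, and with a constant at least as large as the original one. The decisionmaking theorem is proved for every amount of information from the threshold up to the entropy of the prior. Its printed range extends beyond that entropy, where the assertion is false. An exponential strong converse is added.**

*Index Terms*—**Bayes risk, compound decision problem, mutual information, value of information, strong converse.**

## I. Introduction and Motivation

How informative must an observation be if the decisions based on it are to have average loss at most $L$? For finite alphabets and independent repetitions, Kanaya and Nakagawa [1] answered this question with their basic function $R(P,L)$, the least mutual information compatible with Bayes risk at most $L$ under the prior $P$. Their two main results are a decisionmaking theorem and its converse [1, Theorems 3 and 4]. At or above the threshold $R(P,L)$, suitable observations keep the average loss below $L+\eta$ with probability tending to one, for every $\eta>0$. Below the threshold, the average loss of every procedure exceeds $L$ with probability bounded away from zero.

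The argument in [1] passes through source coding. Stjernvall's dominance theorem is used to identify $R(P,L)$ with a rate-distortion function $R(P,\rho,L)$, and the converse is deduced from a rate-distortion theorem. The decisionmaking theorem is obtained from typical sequences. The identification is essentially part of Stratonovich's theory of the value of information [2]. Raginsky [3] gave it a much shorter proof, which is described and generalized by Kamatsuka, Yoshida, and Matsushima [4].

The shortest route to the converse that we know in the literature combines that proof with the mutual information method [5, Ch. 30]. For parameters $S_i$, observations $X_i$, actions $A_i$, and expected losses $D_i$, it reads

$$
\begin{aligned}
nI(S;X)=I(S^n;X^n)&\ge I(S^n;A^n)\ge\sum_i I(S_i;A_i)\\
&\ge\sum_i R(P,\rho,D_i)\ge nR\Big(P,\rho,\frac1n\sum_i D_i\Big).
\end{aligned}
$$

This uses additivity, data processing, superadditivity for independent parameters, and convexity. The rate-distortion function must then be identified with the basic function and inverted.

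All six of these steps can be omitted. By the definition of the threshold, an observation with too little information has Bayes risk greater than $L$. Since the repetitions are independent, seeing the other observations cannot lower that risk. No property of mutual information is involved. For the decisionmaking theorem, we apply Chebyshev's inequality to the loss itself, which removes the typical sequences. We also construct an observation carrying exactly the prescribed information, whose existence [1] asserts without a construction.

One correction to the statement is unavoidable. The decisionmaking theorem is printed for amounts of information up to $\log|\Theta|$, where $\Theta$ is the parameter set. No observation carries more information than the entropy $H(P)$, and $H(P)<\log|\Theta|$ unless $P$ is uniform. We prove the theorem up to and including $H(P)$, which is the whole range on which it is true.

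The tools are classical. Lemma 1 is a time-sharing argument, and Lemma 2 is a standard fact of the compound decision theory begun by Robbins [6]. The repeated use of a Bayes rule and the final passage from an expectation to a probability are as in [1]. Our contribution is to show that these tools suffice.

## II. The Basic Function and Its Properties

Let $S$ be a parameter with prior $P$ on a finite set $\Theta$, and let $\mathcal A$ be a finite set of actions. As in [1], the loss $\rho:\Theta\times\mathcal A\to[0,\infty)$ satisfies

$$\min_{\alpha\in\mathcal A}\rho(\theta,\alpha)=0,\qquad\forall\theta\in\Theta.\tag{1}$$

Its largest value is denoted by $\rho_M$. An observation $X$ is specified by a stochastic matrix $W:\Theta\to\mathcal X$, and we write $I(P,W)=I(S;X)$. Following the convention stated before Theorem 2 of [1], we allow $\mathcal X$ to be any finite set. An alphabet fixed in advance is treated in a remark in Section III.

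The Bayes risk is

$$r(P,W)\triangleq\min_{\psi:\mathcal X\to\mathcal A}E[\rho(S,\psi(X))],\tag{2}$$

and a minimizing $\psi$ is called a Bayes rule. The basic function is

$$R(P,L)\triangleq\min\{I(P,W):r(P,W)\le L\},\qquad L\ge0.\tag{3}$$

For completeness, we check that this minimum exists, by the argument of [3], [4]. Let $\mathcal V$ be the set of stochastic matrices $V:\Theta\to\mathcal A$ with $\sum_{\theta,\alpha}P(\theta)V(\alpha|\theta)\rho(\theta,\alpha)\le L$. It is compact, and it is nonempty by (1). Each $V\in\mathcal V$ is admissible in (3), as the identity rule shows. Conversely, if $W$ is admissible with Bayes rule $\phi$, then replacing $X$ by $\phi(X)$ gives a member of $\mathcal V$, and $I(S;\phi(X))\le I(S;X)$. Hence a minimizer of the continuous function $I(P,\cdot)$ on $\mathcal V$ attains (3).

Incidentally, this proves the identity $R(P,L)=R(P,\rho,L)$ of [1, Theorem 1], since the minimum over $\mathcal V$ is by definition the rate-distortion function. Below we need only the existence of a minimizer, and only for the decisionmaking theorem.

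## III. Main Theorems

Let $(S_1,X_1),\dots,(S_n,X_n)$ be independent copies of $(S,X)$. A compound decision function is any map $\Psi^n=(\Psi_1,\dots,\Psi_n):\mathcal X^n\to\mathcal A^n$, so each action may depend on all the observations. Its average loss is the random variable

$$\rho^n\triangleq\frac1n\sum_{i=1}^n\rho(S_i,\Psi_i(X^n)).$$

Throughout, $L\ge0$. We begin with two lemmas, one for each main theorem.

**Lemma 1:** If $R(P,L)\le R\le H(P)$, then some stochastic matrix $W$ satisfies $I(P,W)=R$ and $r(P,W)\le L$.

*Proof:* Let $W_0$ attain (3), and add to its alphabet one new letter for each $\theta$. Given $S=\theta$, let $W_t$ output the new letter for $\theta$ with probability $t$, and otherwise draw its output from $W_0(\cdot|\theta)$. Use a Bayes rule for $W_0$ on the old letters and, by (1), an action of zero loss on each new letter. This gives $r(P,W_t)\le(1-t)L\le L$. The function $t\mapsto I(P,W_t)$ is continuous and equals $R(P,L)$ at $t=0$ and $H(P)$ at $t=1$. It therefore takes the value $R$. ∎

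**Lemma 2:** For every $W$, $n$, and $\Psi^n$, we have $E[\rho^n]\ge r(P,W)$.

*Proof:* Fix $i$ and condition on the values of $X_j$, $j\ne i$. By independence, the law of $(S_i,X_i)$ is unchanged, while $\Psi_i$ becomes a function of $X_i$ alone. By (2), its conditional expected loss is at least $r(P,W)$. Now average over the conditioning values and over $i$. ∎

The first lemma reduces the decisionmaking theorem to the law of large numbers.

**Theorem 1 (Decisionmaking Theorem):** Let $R(P,L)\le R\le H(P)$. There are a stochastic matrix $W$ with $I(P,W)=R$ and compound decision functions $\Psi^n$, $n=1,2,\dots$, such that for all $\eta,\epsilon>0$,

$$\Pr[\rho^n\le L+\eta]\ge1-\epsilon\qquad\text{whenever } n\ge\frac{\rho_M^2}{4\eta^2\epsilon}.$$

*Proof:* Take $W$ from Lemma 1 and apply a Bayes rule for $W$ to each $X_i$. Then $\rho^n$ is an average of $n$ independent variables with values in $[0,\rho_M]$ and mean at most $L$. Chebyshev's inequality gives $\Pr[\rho^n>L+\eta]\le\rho_M^2/(4n\eta^2)$. ∎

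The second lemma gives the converse.

**Theorem 2 (Converse Theorem):** Let $I(P,W)<R(P,L)$. Then for every $n\ge1$ and every $\Psi^n$,

$$\Pr[\rho^n>L]\ge\beta(P,W,L)\triangleq\frac{r(P,W)-L}{\rho_M-L}>0.\tag{4}$$

*Proof:* The matrix $W$ cannot be admissible in (3), so $L<r(P,W)\le\rho_M$. By Lemma 2 and the bound $\rho^n\le\rho_M$,

$$r(P,W)\le E[\rho^n]\le L+(\rho_M-L)\Pr[\rho^n>L].$$

Rearranging gives (4). ∎

Both main theorems are now proved. The rest of this section contains supplements on which those proofs do not depend.

*Remark 1 (The constant):* The constant obtained in [1, (36)] is that of (4) with $r(P,W)$ replaced by $\Lambda(P,I(P,W))$, where $\Lambda(P,R)=\inf\{L'\ge0:R(P,L')\le R\}$ is the inverse of the basic function. By (3), $R(P,r(P,W))\le I(P,W)$, so $\Lambda(P,I(P,W))\le r(P,W)$. Thus (4) implies the original bound.

*Remark 2 (A fixed alphabet):* Suppose that (3) is restricted to a given finite alphabet $\mathcal X$. The minimum then exists by compactness whenever some matrix is admissible, and Theorem 2 and its proof are unchanged. For Theorem 1, discard the parameters of prior probability zero. The value $I(P,W)=H(P)$ requires $S$ to be a function of $X$, so the condition $|\mathcal X|\ge|\Theta|$ is necessary. To see that it is sufficient, replace the segment in the proof of Lemma 1 by the following two segments.

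For a map $f:\Theta\to\mathcal X$, let $W_f$ be the matrix of the observation $X=f(S)$. Let $\phi$ be a Bayes rule for the minimizer $W_0$, and choose $f(\theta)$ to minimize $\rho(\theta,\phi(x))$ over $x$. The risk of $\phi$ is no larger under $W_f$ than under $W_0$. By linearity, it is at most $L$ on the segment from $W_0$ to $W_f$.

Next choose an injection $g:\Theta\to\mathcal X$ that agrees with $f$ at one point of each nonempty set $f^{-1}(x)$ and sends all other parameters outside $f(\Theta)$. This is possible because $|\mathcal X|\ge|\Theta|$. Take a rule $\phi'$ with $\phi'(g(\theta))=\phi(f(\theta))$ for all $\theta$. It agrees with $\phi$ on $f(\Theta)$, so it chooses the action $\phi(f(\theta))$ at both $f(\theta)$ and $g(\theta)$. Its risk is therefore constant, and at most $L$, on the segment from $W_f$ to $W_g$. Since $I(P,W_g)=H(P)$, continuity again gives Lemma 1, and hence Theorem 1.

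We close with the speed of convergence. Below the threshold, the probability in (4) in fact tends to one exponentially. The proof is the usual Chernoff argument together with Hoeffding's lemma [7]: if $0\le Z\le c$, then $E[e^{s(Z-E[Z])}]\le e^{s^2c^2/8}$ for all real $s$.

**Theorem 3 (Strong Converse):** Let $I(P,W)<R(P,L)$, so that $\delta\triangleq r(P,W)-L>0$. Then for every $n\ge1$ and every $\Psi^n$,

$$\Pr[\rho^n>L]\ge1-e^{-2n\delta^2/\rho_M^2}.$$

*Proof:* For $s>0$, put

$$h(x,\alpha)=\sum_\theta P(\theta)W(x|\theta)e^{-s\rho(\theta,\alpha)},$$

and let $\psi(x)$ maximize $h(x,\cdot)$. Summing first over the parameters, we obtain

$$E[e^{-sn\rho^n}]=\sum_{\boldsymbol x\in\mathcal X^n}\prod_{i=1}^n h(x_i,\Psi_i(\boldsymbol x))\le\Big(\sum_{x\in\mathcal X}h(x,\psi(x))\Big)^n=\big(E[e^{-s\rho(S,\psi(X))}]\big)^n.$$

By (2), the mean of $\rho(S,\psi(X))$ is at least $L+\delta$. Markov's inequality and Hoeffding's lemma now give

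$$\Pr[\rho^n\le L]\le e^{snL}E[e^{-sn\rho^n}]\le e^{n(-s\delta+s^2\rho_M^2/8)}.$$

Take $s=4\delta/\rho_M^2$. ∎

After its two main theorems, [1] states a further result, Theorem 5, which we do not claim. As printed, it assigns the same strictly negative exponent to $\Pr[\rho^n>L]$ for every compound decision function when the information is above the threshold. This cannot hold. With a uniform binary parameter, zero-one loss, $X=S$, and $L=1/4$, a constant decision function has $\Pr[\rho^n>L]\to1$.

## IV. Conclusion

For independent repetitions of a finite decision problem, both main theorems of Kanaya and Nakagawa can be proved by working with the Bayes risk of a single component. The decisionmaking theorem, on its correct range $R(P,L)\le R\le H(P)$, follows from time sharing and Chebyshev's inequality. The converse follows by holding all but one observation fixed. Because its proof uses no property of mutual information, the converse remains true for any other real-valued measure of information, with the threshold defined by the corresponding infimum in (3).
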